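# A Short Proof of the Sandwich Theorem for Partially Defined Convex Operators

Claude

*Autonomous unpublished manuscript*

Noll's sandwich theorem places a continuous affine mapping between a concave operator $\psi$ and a convex operator $\varphi\ge\psi$, acting from a Fréchet space to a normally ordered locally convex space with the least upper bound property. It assumes that $\varphi$ and $-\psi$ have weakly Borel majorants on pseudo-complete convex sets whose difference is absorbing. We give a short, self-contained proof based on one elementary lemma of Piccard–Pettis type. An example shows that in a nonseparable space "pseudo-complete" cannot be replaced by "Borel."

## Introduction

Let $E$ be a locally convex space and $F$ a normally ordered locally convex space with the least upper bound property. Let $\varphi:E\to F\cup\{\infty\}$ be convex and $\psi:E\to F\cup\{-\infty\}$ concave, with $\psi\le\varphi$. An affine mapping $h:E\to F$ is a *separator* if

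$$\psi\le h\le\varphi .$$

Zowe [Z₂] showed that a separator exists when the difference of the two domains is absorbing. A *continuous* separator is known to exist in each of the following cases.

(1) $\varphi$ is continuous at an interior point of its domain at which $\psi$ is finite (Zowe [Z₁]).

(2) $E$ is a separable Fréchet space, the domains are Borel sets with absorbing difference, and $\varphi$, $-\psi$ have weakly Borel majorants on them (Noll [N₂]).

(3) $E$ is any Fréchet space, and the domains contain pseudo-complete convex sets with absorbing difference on which $\varphi$, $-\psi$ have weakly Borel majorants (Noll [N₄, Theorem 2]).

Our subject is (3). The only earlier proof known to us is the original one, which has four stages.

* It proves permanence properties of pseudo-complete cones and uses them to build an auxiliary vector topology.
* It applies the open mapping theorem of [N₁] to that topology, obtaining an open decomposition theorem.
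* It combines this with two continuity theorems for convex functions from [N₂] and with a lemma on images of residual sets, proved by transfinite induction.
* It passes from sublinear to convex operators.

None of these stages is needed below. A linear functional that is bounded above on a set $S$ is bounded above on $S+S$, so it is continuous as soon as $S+S$ has an interior point. We therefore need not prove that any mapping is open or that any image is residual. It is enough to write each point of some open set as a sum of two suitable points, and one induction finds both at once.

Several ideas are borrowed. From [N₄] we keep the plan of taking an algebraic separator, testing it against positive functionals, and using category in the product of the two cones. The passage from $S$ to $S+S$ is classical for additive functions, where it is used with the Piccard–Pettis theorem (see [P], [BJ]). Shrinking two sequences of open sets alternately is a familiar device in topological open mapping and closed graph theorems. For that subject see Weston [We], Byczkowski and Pol [BP], and Noll [N₁], and for its connection with games see [N₅]. Our contribution is to apply this device directly to a sublevel set of the majorant, where it replaces all the intermediate results listed above.

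Section 1 recalls pseudo-completeness, including an absorption convention that is tacit in [N₄] and without which (3) is false. Section 2 proves the sum lemma and the theorem. It ends with the open decomposition theorem, now a by-product, and with an example showing that (2) fails without separability. This answers a question left open in [N₄]; we have not seen the example elsewhere.

## Notations and Preliminaries

Vector spaces are real, and Fréchet spaces are locally convex. An ordered locally convex space $F$ with positive cone $F_+$ is *normally ordered* if $0$ has a base of order-convex neighborhoods. It has the *least upper bound property* (lubp) if every nonempty set with a lower bound has an infimum. We write $F'_+$ for the set of positive continuous linear functionals. A mapping $u$ into $F$ is *weakly Borel* if $g\circ u$ is Borel measurable for all $g\in F'_+$. The set where $\varphi$ is finite is denoted by $\operatorname{dom}\varphi$, and $0\in M^i$ means that $M$ is absorbing.

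We use the following textbook results and no others:

* Baire's theorem and the Banach–Steinhaus theorem in Fréchet spaces.
* The separation of a point from an open convex set.
* The Hahn–Banach–Kantorovich theorem: if $F$ has the lubp, every sublinear $\chi:E\to F$ majorizes a linear mapping.
* In any topological space, a Borel set has the *Baire property*, that is, it differs from an open set by a meager set [Ke, Section 8].

In the *Choquet game* on a nonempty topological space $X$, players I and II alternately choose nonempty open sets, each contained in the preceding one. Player I begins, and II wins if the sets have a common point. If II has a winning strategy, $X$ is a *Choquet space* (see [Ke, Section 8], [Wh]).

Three properties are immediate. A nonempty open subspace of a Choquet space is Choquet. A product of two Choquet spaces is Choquet, since II can shrink each move of I to an open rectangle and answer coordinatewise. Finally, a nonempty open subset $W$ of a Choquet space is nonmeager: given dense open sets $G_n$, player I can make the $n$th move inside $W\cap G_n$, and II's strategy then yields a point of $W\cap\bigcap_n G_n$.

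## 1. Pseudo-Complete Convex Sets

We recall the definitions of [N₄]. A topological space is *p-complete* if it has a base $\{\vartheta(t):t\in T\}$, indexed by a tree $T$ of height $\aleph_0$, with two properties:

(i) For each $t$, the sets $\vartheta(s)$ with $s>t$ form a base of $\vartheta(t)$.

(ii) If $t_1<t_2<\cdots$ and all $\vartheta(t_n)$ are nonempty, then $\bigcap_n\vartheta(t_n)\ne\emptyset$.

A nonempty p-complete space is Choquet. Indeed, by (i) player II can answer with nonempty sets $\vartheta(t_1),\vartheta(t_2),\dots$ where $t_1<t_2<\cdots$, and by (ii) this wins.

Let $K$ be a convex cone with vertex $0$ in a separated locally convex space. An *invariant topology* on $K$ is a locally convex topology $\gamma$, finer than the induced one and preserved by positive homotheties, for which each translation by an element of $K$ is a homeomorphism onto an open subspace. As for vector spaces, neighborhoods of $0$ are understood to be absorbing:

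$$\lambda x\to0\ \text{ in }(K,\gamma)\quad\text{as }\lambda\downarrow0,\qquad x\in K. \tag{A}$$

**Definition 1.** A convex set $C\subset E$ is *pseudo-complete* if the cone $\tilde C=\mathbb R_+(C\times\{1\})$ in $E\times\mathbb R$ carries a p-complete invariant topology.

*Remark.* Condition (A) is not displayed among the axioms in [N₄], but it is taken for granted there. It underlies the assertion that invariant topologies induce the Sorgenfrey topology on rays, and it is needed to obtain a vector topology in the proof of [N₄, Theorem 1]. It cannot be omitted. Without it the discrete topology would make every convex set pseudo-complete. A discontinuous linear functional $\ell$ would then contradict (3), with $\varphi=\psi=\ell$, $C=\{\ell\le1\}$ and $D=\{0\}$.

Pseudo-completeness enters the proof only through the next lemma. A set is *somewhere dense* if its closure has an interior point.

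**Lemma 1.** *Let $C,D$ be pseudo-complete convex sets in a Fréchet space $E$ with $0\in(C-D)^i$. Then there are a Choquet space $X$ and a continuous surjection $(\xi,\eta):X\to C\times D$ such that $\pi=\xi-\eta$ maps every nonempty open set to a somewhere dense subset of $E$.*

*Proof.* Give $\tilde C$ and $\tilde D$ p-complete invariant topologies. The set $C^*=\{(sx,s):x\in C,\ s>0\}$ is nonempty and open in $\tilde C$, and likewise $D^*$ in $\tilde D$. Hence $X=C^*\times D^*$ is Choquet. For $p=((sx,s),(ty,t))\in X$ put $\xi(p)=x$ and $\eta(p)=y$. These mappings are continuous, because invariant topologies are finer than the induced ones.

Let $W$ be an open set containing such a point $p$, and let $c\in C$, $d\in D$. By (A) and the continuity of translations,

$$p_n=p+\tfrac1n\big((sc,s),(td,t)\big)$$

tends to $p$, so $p_n\in W$ for large $n$. Moreover $\pi(p_n)=(n\pi(p)+c-d)/(n+1)$. Thus

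$$C-D\subset\bigcup_{n\ge1}\big((n+1)\pi(W)-n\pi(p)\big).$$

The absorbing set $C-D$ is nonmeager by Baire's theorem, so $\pi(W)$ is somewhere dense. ∎

When $C$ is a cone, [N₄] also allows the p-complete invariant topology to be given on $C$ itself. The same proof then applies with the product topology on $C^*=C\times(0,\infty)$.

## 2. Sandwich Theorem

The next lemma is the main step. For $X=E$ a Fréchet space and $\pi$ the identity, it is the Piccard–Pettis theorem on $A+A$.

**Lemma 2.** *Let $X$ be a Choquet space, $E$ a metrizable topological vector space, and $\pi:X\to E$ a continuous mapping which takes nonempty open sets to somewhere dense sets. If $A\subset X$ is a nonmeager Borel set, then $\pi(A)+\pi(A)$ has an interior point.*

*Proof.* By the Baire property there are a nonempty open set $W$ and dense open sets $G_1\supset G_2\supset\cdots$ in $X$ with $W\cap\bigcap_kG_k\subset A$. Let $z$ be any point of the nonempty open set $\operatorname{int}\overline{\pi(W)}$. It suffices to show that $2z\in\pi(A)+\pi(A)$.

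Put $\pi_k=\pi$ for even $k$ and $\pi_k=2z-\pi$ for odd $k$, and let $W_{-1}=W_0=W$. We construct two plays of the Choquet game,

$$U_1\supset W_1\supset U_3\supset W_3\supset\cdots\qquad\text{and}\qquad U_2\supset W_2\supset U_4\supset W_4\supset\cdots,$$

in each of which II chooses the sets $W_k$ by a winning strategy. Write $K_k=\overline{\pi_k(W_k)}$.

Let $k\ge1$, and suppose that $K_{k-2}\cap K_{k-1}$ has an interior point. For $k=1$, the point $z$ is one. Choose a nonempty open set $B_k\subset K_{k-2}\cap K_{k-1}$ of diameter at most $1/k$. Since $\pi_k=\pi_{k-2}$, the set $\pi_k(W_{k-2})$ is dense in $K_{k-2}$, so it meets $B_k$. As $G_k$ is dense, the open set

$$U_k=W_{k-2}\cap\pi_k^{-1}(B_k)\cap G_k$$

is nonempty. Let $W_k$ be II's answer to $U_k$ in the corresponding play. Then

$$K_k\subset\overline{B_k}\subset K_{k-1},$$

and $K_k$ has an interior point by the hypothesis on $\pi$. So the induction continues.

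Player II wins both plays, so there are points $p\in\bigcap_{j\ge1}W_{2j}$ and $q\in\bigcap_{j\ge1}W_{2j-1}$. Each lies in $W$ and in infinitely many of the decreasing sets $G_k$, hence in $A$. Each of $\pi(p)$ and $2z-\pi(q)$ lies in infinitely many of the decreasing sets $K_1,K_2,\dots$, hence in all of them. Since $\operatorname{diam}K_k\le1/k$, we get $\pi(p)=2z-\pi(q)$. ∎

**Theorem 1** (Noll). *Let $E$ be a Fréchet space and $F$ a normally ordered locally convex space with the lubp. Let $\varphi:E\to F\cup\{\infty\}$ be convex and $\psi:E\to F\cup\{-\infty\}$ concave, with $\psi\le\varphi$. Assume that there are pseudo-complete convex sets $C\subset\operatorname{dom}\varphi$, $D\subset\operatorname{dom}\psi$ with $0\in(C-D)^i$, and weakly Borel mappings $u:C\to F$, $v:D\to F$ with $\varphi\le u$ on $C$ and $-\psi\le v$ on $D$. Then there is an affine $h:E\to F$ with $\psi\le h\le\varphi$, and every such $h$ is continuous.*

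*Proof.* Parts (a) and (c) are standard and are included for completeness.

(a) *A separator exists* (cf. [Z₂]). For $z\in E$, let $Q_z$ be the set of all $r\in F$ such that

$$z=t(x-y)\quad\text{and}\quad r\ge t\big(\varphi(x)-\psi(y)\big)$$

for some $t>0$, $x\in\operatorname{dom}\varphi$, $y\in\operatorname{dom}\psi$. This set is nonempty because $C-D$ is absorbing. We have $Q_{\lambda z}=\lambda Q_z$ for $\lambda>0$. Convexity of $\varphi$ and $-\psi$ gives $Q_z+Q_{z'}\subset Q_{z+z'}$, and $\psi\le\varphi$ gives $Q_0\subset F_+$. In particular, $-r'$ is a lower bound of $Q_z$ whenever $r'\in Q_{-z}$.

Therefore $\chi(z)=\inf Q_z$ defines a sublinear mapping $E\to F$. Choose a linear $f\le\chi$. Then

$$\psi(y)-f(y)\le\varphi(x)-f(x)\qquad(x\in\operatorname{dom}\varphi,\ y\in\operatorname{dom}\psi).$$

If $b$ is the infimum of the right side over $x$, then $f+b$ is a separator.

From now on let $h$ be any separator and $f$ its linear part.

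(b) *For each $g\in F'_+$, the functional $g\circ f$ is continuous.* Take $X,\xi,\eta,\pi$ from Lemma 1. The function $w=g\circ u\circ\xi+g\circ v\circ\eta$ is real-valued and Borel on $X$, and

$$g(f(\pi(p)))=g\big(h(\xi(p))-h(\eta(p))\big)\le w(p)\qquad(p\in X).$$

Since $X$ is nonmeager, so is $A=\{w\le m\}$ for some $m\in\mathbb N$. Then $g\circ f\le2m$ on $\pi(A)+\pi(A)$, which has an interior point by Lemma 2. A linear functional bounded above on a nonempty open set is continuous.

(c) *The mapping $f$ is continuous.* Let $N$ be an order-convex neighborhood of $0$ in $F$, and let $V\subset N$ be an open, convex, symmetric neighborhood of $0$. The family $H=\{g\in F'_+:g\le1\text{ on }V\}$ is pointwise bounded. By (b) and the Banach–Steinhaus theorem, there is a symmetric neighborhood $U$ of $0$ in $E$ with $g(f(x))<1$ for all $x\in U$ and $g\in H$.

If $r$ lies outside the open convex set $V-F_+$, separation gives $g\in F'$ with $g(r)=1$ and $g<1$ on $V-F_+$. This $g$ is bounded above on the cone $-F_+$, so it is positive and belongs to $H$. Hence $r\notin f(U)$. Thus $f(U)\subset V-F_+$, and by symmetry

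$$f(U)\subset(V-F_+)\cap(V+F_+)\subset N. \qquad ∎$$

We did not use the open decomposition theorem [N₄, Theorem 1]. It follows from the same two lemmas, being the case of cones in the next statement.

**Corollary 1.** *Let $C,D$ be pseudo-complete convex sets in a Fréchet space with $0\in C\cap D$ and $0\in(C-D)^i$. Then for every neighborhood $U$ of $0$, the set $M=(U\cap C)-(U\cap D)$ is a neighborhood of $0$.*

*Proof.* We may take $U$ open and convex, so that $M$ is convex and absorbing. In the notation of Lemma 1, the set $A=\xi^{-1}(U)\cap\eta^{-1}(U)$ is nonempty and open, hence nonmeager, and $\pi(A)=M$. By Lemma 2, $M=\frac12(M+M)$ has an interior point $a$. Since $-\varepsilon a\in M$ for some $\varepsilon>0$, convexity makes $0$ an interior point too. ∎

Finally we show that pseudo-complete sets cannot be replaced by Borel sets in Theorem 1. The same example shows that separability cannot be dropped from (2), which is the question raised in [N₄, Section 2, Remark (2)].

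**Example 1.** Let $E=l^1(\Gamma)$, where $\Gamma$ has the cardinality of the continuum, and let $F=\mathbb R$. The unit vectors $e_i$, $i\in\Gamma$, span a dense proper subspace. Hence some discontinuous linear functional $\ell$ vanishes at all of them. The set

$$Z=\{z\in E:\|z\|\le\tfrac12,\ |\ell(z)|\le1\}$$

is absorbing. Since $|E|=|\Gamma|$, we can list it as $\{z_i:i\in\Gamma\}$. The bounded operator $R$ defined by $Re_i=z_i$ has norm at most $\frac12$, so $I+R$ is an automorphism of $E$. Put

$$D=\operatorname{conv}\{e_i:i\in\Gamma\},\qquad C=(I+R)D=\operatorname{conv}\{e_i+z_i:i\in\Gamma\}.$$

For each $n$, the nonnegative vectors of norm one with at most $n$ nonzero coordinates form a closed set, and $D$ is the union of these sets. Thus $C$ and $D$ are convex $F_\sigma$-sets. Also $C-D\supset Z$, so $0\in(C-D)^i$.

Let $\varphi=\ell$ on $C$ and $\varphi=\infty$ elsewhere. Let $\psi=\ell$ on $D$ and $\psi=-\infty$ elsewhere. Then $\psi\le\varphi$. Since $\varphi\le1$ on $C$ and $\psi=0$ on $D$, there are even constant majorants. If $h$ is a separator with linear part $f$, then

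$$f(z_i)=h(e_i+z_i)-h(e_i)\le\ell(z_i)\qquad(i\in\Gamma).$$

So $f\le\ell$ on an absorbing set, which forces $f=\ell$. Hence no separator is continuous.
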